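# A Comparison Proof of Optimality for Direct Reward Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Reward Optimisation (DRO) fits a policy and a value function to single-trajectory data through one squared loss. Its main guarantee, due to Richemond et al. (2024), is that the KL-regularised optimal policy and its value minimise this loss, uniquely so when the data cover the reference policy. The proofs we know solve the zero-loss equation for the policy and then normalise the solution. We show that the equation need not be solved. A value that is too high would make every completion less likely than under the optimal policy, and a value that is too low would make every completion more likely. Neither is possible. The argument uses no property of the logarithm except that it is increasing. The same observation gives a short proof of DRO's approximation error bound, in a slightly sharper form.

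## 1 Introduction

Feedback on a large language model (LLM) often consists of one scalar reward for one completion of a prompt. Methods that compare two completions, such as direct preference optimisation (Rafailov et al., 2023), do not apply directly to such data. Richemond et al. (2024) addressed this setting with DRO, which learns a value function alongside the policy.

Learning both raises a question of identifiability: could an error in the value be offset by an error in the policy, leaving the loss at zero? Their Theorem 1 rules this out. Their proof, like the later proofs of related statements by Tang et al. (2025) and Zhang (2026), reconstructs the exponential form of the optimal policy. These proofs are already short, but the reconstruction can be removed. Our contributions are as follows:

- We prove the theorem, for both the policy and the value, by one comparison of two probability distributions. The uniqueness argument involves no exponentiation and no partition function.
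- We use the same comparison to prove the paper's other result, its Proposition 1 on inexact value functions. This takes one derivative and one inequality, with no Lagrange multipliers.

The comparison principle itself is classical, and Section 4 credits its closest uses. Our contribution is its application to these two results.

## 2 Background

**Single-trajectory setting.** Prompts $x$ and completions $y$ range over countable sets. Prompts are drawn from $\rho$, completions are drawn from a behaviour policy $\mu(\cdot|x)$, and rewards $r(x,y)$ are real numbers. We fix $\tau>0$ and a reference policy $\pi_{\rm ref}$, and write $S_x=\operatorname{supp}\pi_{\rm ref}(\cdot|x)$.

A *policy* assigns to each prompt $x$ a probability distribution on $S_x$. This applies to $\mu$ too, so that the loss below is defined. A *value function* is any real function of $x$. Equalities between policies or value functions are understood on $\operatorname{supp}\rho$. These conventions are implicit in the original proof, and Appendix B explains why they are needed.

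**The regularised optimum.** Define

$$
V^*(x)=\tau\log\sum_{y\in S_x}\pi_{\rm ref}(y|x)\,e^{r(x,y)/\tau},
\qquad
\pi^*(y|x)=\pi_{\rm ref}(y|x)\,e^{(r(x,y)-V^*(x))/\tau},
$$

where the sum is assumed finite so that $\pi^*$ exists. This is the usual closed form for the maximiser of expected reward minus $\tau\,\mathrm{KL}(\pi\,\|\,\pi_{\rm ref})$, and it is also the starting point of Richemond et al. We use only that $\pi^*$ is a policy and that

$$
r(x,y)=V^*(x)+\tau\log\frac{\pi^*(y|x)}{\pi_{\rm ref}(y|x)}\qquad\text{for all }y\in S_x. \tag{1}
$$

## 3 Optimality of Direct Reward Optimisation (DRO)

We first treat joint minimisation over the policy and the value, and then minimisation over the policy with the value held fixed.

### 3.1 Joint optimisation of policy and value

**The DRO objective.** The residual and the loss of a pair $(\pi,V)$ are

$$
\delta(x,y)=r(x,y)-V(x)-\tau\log\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)},
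\qquad
\mathcal L(\pi,V)=\frac12\,\mathbb E_{x\sim\rho,\;y\sim\mu(\cdot|x)}\big[\delta(x,y)^2\big].
$$

The loss is $+\infty$ if $\pi$ vanishes at a pair $(x,y)$ that is sampled with positive probability.

**Theorem 1** (Richemond et al., 2024). *The pair $(\pi^*,V^*)$ minimises $\mathcal L$ globally. If $\operatorname{supp}\mu(\cdot|x)=S_x$ for every $x\in\operatorname{supp}\rho$, then no other pair does.*

*Proof.* By (1), $\mathcal L(\pi^*,V^*)=0\le\mathcal L$. Under the support condition, any minimiser $(\pi,V)$ therefore has zero residual on $S_x$ for each $x\in\operatorname{supp}\rho$. By (1) again, this says

$$
V(x)+\tau\log\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}
=V^*(x)+\tau\log\frac{\pi^*(y|x)}{\pi_{\rm ref}(y|x)}\qquad\text{for all }y\in S_x. \tag{2}
$$

If $V(x)>V^*(x)$, then $\pi<\pi^*$ throughout $S_x$, which is impossible because both have mass one. The case $V(x)<V^*(x)$ is symmetric. So $V(x)=V^*(x)$, and (2) gives $\pi(\cdot|x)=\pi^*(\cdot|x)$. $\square$

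**Remarks.** Every proof we know starts by observing that a minimiser has zero residual. The original proof then exponentiates to solve for $\pi$, sums over completions to solve for $V$, recognises the resulting log-sum-exp as $V^*$, and substitutes back. The shortest later versions (Tang et al., 2025, Theorem 2; Zhang, 2026, Proposition 3.3) first eliminate $V$, then derive $\pi\propto\pi_{\rm ref}\,e^{r/\tau}$ and normalise. Recovering the value is a further step for them. The proof above treats both unknowns without deriving a formula for either.

**Role of the logarithm.** The uniqueness argument also assumes less. Replace $\tau\log$ by any strictly increasing function $g:(0,\infty)\to\mathbb R$. The same three sentences show that

$$
r(x,y)=V(x)+g\!\left(\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}\right)\qquad\text{for all }y\in S_x
$$

has at most one solution $(\pi,V)$ with $\pi$ positive on $S_x$. The proportionality argument, in contrast, needs $V(x)$ to factor out of the policy as a multiplicative constant. That fails in general, for example for the link $g(z)=\tau(z+\log z)$ of Huang et al. (2024).

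### 3.2 Approximation error

A learned value function is inexact, so we also want to control the policy that is optimal against a fixed $V$. For a policy $\pi$, write

$$
V^\pi(x)=\mathbb E_{y\sim\mu(\cdot|x)}\left[r(x,y)-\tau\log\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}\right].
$$

**Proposition 1.** *Assume the support condition of Theorem 1. Fix $V$, and let $\pi_V$ minimise $\mathcal L(\cdot,V)$ with finite loss. Set $\Delta(x)=V^{\pi_V}(x)-V(x)$ and $w(y|x)=\pi_V(y|x)/\mu(y|x)$. Then for all $x\in\operatorname{supp}\rho$ and $y\in S_x$,*

$$
\pi_V(y|x)=\pi_{\rm ref}(y|x)\exp\!\left(\frac{r(x,y)-V(x)-\Delta(x)\,w(y|x)}{\tau}\right), \tag{3}
$$

*and*

$$
\left|\log\frac{\pi_V(y|x)}{\pi^*(y|x)}\right|
\le\frac1\tau\sup_{y'\in S_x}\Big|\Delta(x)\big(w(y|x)-w(y'|x)\big)\Big|
\le\frac2\tau\sup_{y'\in S_x}\Big|\Delta(x)\big(1-w(y'|x)\big)\Big|. \tag{4}
$$

*Proof.* See Appendix A. $\square$

We make two remarks.

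- Equation (3) and the outer bound in (4) are the two claims of Proposition 1 in Richemond et al. (2024). The middle bound is a refinement. The loss at a minimiser is automatically finite when the prompt and completion sets are finite.
- The original proof of the bound averages a first-order condition under $\mu$, substitutes the average back, and bounds that average from both sides using exponential sums. Here it suffices to compare $y$ with one other completion.

## 4 Related work

**Consistency implies optimality.** Nachum et al. (2017, Theorem 3) showed that a policy and a value satisfying the entropy-regularised consistency equation are optimal. Whitammer et al. (2022, Proposition 1) proved the corresponding statement for the trajectory balance loss. Theorem 1 is a one-step result of this kind with a reference policy. The closest proofs to ours are the original one and those of Tang et al. (2025) and Zhang (2026), discussed in Section 3.1.

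**Comparison arguments.** That one probability distribution cannot exceed another everywhere is folklore. It gives the standard bound of a log-likelihood ratio by its oscillation, that is, by Hilbert's projective metric. See Cohen and Fausti (2023) for this metric, and Debouchage et al. (2026, Appendix B) for the bound. This is the inequality we use in Appendix A. Monotonicity is also the usual reason why the normalising multiplier is unique under $f$-divergence regularisation (Daunas et al., 2026; Wu et al., 2026, Appendix B.2). Our proof of Theorem 1 applies that idea directly to two solutions, without inverting the link or introducing a normalisation function.

**Inexact value functions.** Xu et al. (2026, Theorem 3.1) express the fixed-value minimiser through the Lambert $W$ function when $\mu=\pi_{\rm ref}$ and $V$ is the mean reward. Zhang et al. (2026, Proposition A.15) bound value and policy errors by a uniform bound on the residual, using an exponential normalisation identity.

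## 5 Conclusion and limitations

Both guarantees for DRO follow from the fact that two policies cannot be strictly ordered at every completion. For Theorem 1, the earlier proofs were only a few lines long and also relied on policies having mass one. The gain there is modest: an algebraic reconstruction is removed, and only monotonicity is used. The saving in length is larger for Proposition 1. Like the original results, ours concern the population loss over unrestricted policies and values. They do not address finite samples, restricted network classes or the convergence of training.

# Appendices

## A Mathematical Proofs

*Proof of Proposition 1.* Fix $x\in\operatorname{supp}\rho$ and drop it from the notation. Write $\pi=\pi_V$, and let $\delta$ be the residual of $(\pi,V)$. Since the loss is finite, $\pi>0$ on $S$ and $\mathbb E_\mu[\delta^2]<\infty$. By definition, $\mathbb E_\mu[\delta]=\Delta$.

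Fix $z\in S$. For $|s|<\pi(z)$, the mixture $(1-s)\pi+s\mathbf 1_z$ is a distribution on $S$, with residual

$$
\delta_s=\delta-\tau\log\!\Big(1-s+s\,\frac{\mathbf 1_z}{\pi(z)}\Big).
$$

The logarithm takes at most two values on $S$, so $\mathbb E_\mu[\delta_s^2]$ can be differentiated under the expectation. It is minimal at $s=0$, which gives

$$
0=\mathbb E_\mu\!\left[\delta\left(\frac{\mathbf 1_z}{\pi(z)}-1\right)\right]=\frac{\delta(z)}{w(z)}-\Delta .
$$

Hence $\delta=\Delta w$ on $S$, which is (3).

Now let $\ell=\log(\pi/\pi^*)$. By (1), $\tau\ell=V^*-V-\delta$. Neither of $\pi$ and $\pi^*$ exceeds the other throughout $S$, so for each $y\in S$ there is a $y'\in S$ with $\ell(y)\ell(y')\le0$. For this $y'$,

$$
\tau|\ell(y)|\le\tau|\ell(y)-\ell(y')|=|\delta(y)-\delta(y')|=\big|\Delta\,(w(y)-w(y'))\big|.
$$

This proves the first inequality in (4). The second follows from $|w(y)-w(y')|\le|1-w(y)|+|1-w(y')|$. $\square$

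## B Discussion of the support conventions

The loss does not depend on prompts outside $\operatorname{supp}\rho$, so no uniqueness can hold there.

Policies must also be confined to $S_x$. Take one prompt and two completions $a,b$, with $r=0$ and with $\pi_{\rm ref}=\mu$ the point mass at $a$. Then $\pi^*=\pi_{\rm ref}$ and $V^*=0$. However, $\pi=(\tfrac12,\tfrac12)$ with $V=\tau\log2$ also has zero loss, so uniqueness fails if mass outside $S_x$ is allowed.

The original proof uses this restriction when it normalises the policy, and Tang et al. (2025) impose a support restriction explicitly. It excludes only policies at infinite KL divergence from $\pi_{\rm ref}$, and it excludes nothing when the reference policy has full support.
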